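# Auditing Adversarial Agents without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that audits applicants rarely knows the distribution of their true types, but it sees their reports before choosing whom to audit. We ask whether these reports can replace the prior in the costly audit game of Das, Yu and Zhang, in a single round and in the worst equilibrium. We show that adaptive audit strategies are equivalent, up to the cost of one payment step, to stopping rules that scan the prior from the highest type downward. Up to the same additive cost, three results follow. First, the informed optimum is attainable without a prior if the harm of a misreport is an increment of a convex function, and among smooth harms only then. Second, for harms concave in the amount overclaimed, the tight worst-case ratio to the informed principal's loss is $2$, or $e/(e-1)$ with randomization. Third, for arbitrary harm, any ratio attainable deterministically on priors with two atoms is attainable on all priors after adding $1$.

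## 1 Introduction

Benefit programs, lenders and tax offices accept self-reported information and verify only part of it. The right amount of verification depends on the population. If most applicants qualify for large payments, audits fall mainly on honest people. If few qualify, lax auditing invites many false claims.

Das, Yu and Zhang [3] solve this problem for a principal who knows the distribution of types and faces the worst equilibrium. They then extend the solution in two separate directions. If the prior is unknown, the principal can learn a good audit vector over many rounds. If the prior is known, then under a condition on penalties she gains nothing from *adaptivity*, that is, from letting the audit probabilities respond to the distribution of reports. We ask what happens when the two directions are combined: **can adaptivity replace the prior?**

For example, consider a relief program that runs once and pays according to declared damage. The agency has no history, but it holds every application before it audits. It could treat the reports as the prior and run the algorithm of [3]. This fails: if everyone claims the maximum, the algorithm concludes that everyone deserves it and audits almost nobody, which makes the claims rational. The underlying difficulty is that good audit policies tolerate some lying, and the resulting pooled reports hide part of the prior.

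**Our contributions.** The *loss* of a strategy is the shortfall of its worst equilibrium from the outcome in which types are observed for free. Let $\mathrm{OPT}(q)$ be the optimal loss of a principal who knows the prior $q$. A strategy is *$(\alpha,r)$-competitive* if its loss is at most $\alpha\,\mathrm{OPT}(q)+r$ for every $q$. Let $\delta$ be the audit cost of deterring one step of the payment schedule. It is $O(1/m)$ when $m$ types evenly discretize a fixed range. Our upper bounds hold for both social welfare and the principal's utility, with $\epsilon>0$ arbitrarily small.

1. Adaptive strategies are equivalent, prior by prior and up to $\delta+\epsilon$, to *descending rules* (Theorem 1). The strategies we construct have a unique equilibrium under every prior.
2. If the harm of a misreport is an increment of a convex function of the payment, there is a $(1,\delta+\epsilon)$-competitive strategy. In every other smooth environment, not knowing the prior has a cost that does not vanish with $\delta$ (Theorem 2).
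3. If the harm is any concave function of the amount overclaimed, there is a $(2,\delta+\epsilon)$-competitive strategy, and randomization improves $2$ to $e/(e-1)$. Both constants are tight (Theorem 3).
4. For every instance, priors with two atoms determine the best deterministic ratio up to an additive $1$ (Theorem 4). If the harm is the $s$-th power of the overclaim with $s>1$, the best ratio is $\Theta(m^{(s-1)/(s+1)})$ (Corollary 1).

These guarantees hold in each round separately. Under repetition they therefore compare with the best *sequence* of audit vectors, whereas the learner of [3] compares with the best fixed vector. No learner that fixes its audit vector before seeing the reports can match them. The price is the term $\delta$ in each round, which deterministic strategies cannot avoid (Proposition 1).

### 1.1 Related Work

The model and the threshold structure of best responses are from [3]. Cutoff audit rules for a known prior go back to Reinganum and Wilde [11] and Sánchez and Sobel [12]. Sanchez-Villalba [13] conditions audits on other taxpayers' declarations under common income shocks. Bassetto and Phelan [1] study bad equilibria in which households underreport because others do.

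Several papers reduce an auditor's reliance on the prior. Estornell, Das and Vorobeychik [5] minimize the incentive to deviate from truthful reporting, and Meir, Wagner and Ben-Porat [10] design truthful verification mechanisms. Dai, Blanchard and Jaillet [2] and Ebrahimi and Franceschetti [4] learn through repeated interaction. We have one round, and our benchmark is generally not truthful.

Using reports in place of a prior is a standard idea in auction design [6, 14]. There the bids are truthful, so a large market reveals the whole distribution. Here the principal pays for what she learns, because types separate only when they are deterred from lying.

The constants $2$ and $e/(e-1)$ are those of ski rental [7, 8], and our matching lower bounds embed the classical hard instances. The rule in Section 5 borrows from Ma and Tzamos [9] the idea of integrating the reciprocal of a changing price. Their algorithm observes the cost of stopping. In our problem that cost depends on the hidden types, and the main work is to find an observable substitute. The lower bound in Section 6 is a two-hypothesis argument in the style of Le Cam.

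## 2 Prior-Free Audit Problem

**Basic setup.** We use the costly audit game of [3] with a unit mass of non-atomic agents. Types lie in $[m]=\{0,\dots,m-1\}$, where $m\ge2$, and have distribution $q\in\Delta_m$. We write $e_i$ for the point mass on $i$. Report $k$ is paid $a_k=\mathrm{pay}(k)$, where $0<a_0<\dots<a_{m-1}$. The principal receives $\mathrm{val}(i,k)$ when type $i$ reports $k$, and this value is nonincreasing in $k$ for $k\ge i$.

An audit vector $p\in[0,1]^m$ audits report $k$ with probability $p_k$. An audit costs $\lambda>0$, and a detected liar pays $\mathrm{pen}(k)\ge\max\{a_k,\lambda\}$. Put
$$w_k=\frac{\lambda}{\mathrm{pen}(k)}\in(0,1],\qquad \delta=\max_k w_k\cdot\max_{k\ge1}(a_k-a_{k-1}).$$
Throughout, $\epsilon\in(0,a_0)$ is arbitrary.

**Strategies and equilibria.** Type $i$ obtains $U_{i,k}(p)=a_k-p_k\,\mathrm{pen}(k)\mathbf 1[i\ne k]$ by reporting $k$. Let $Eqi(p)$ be the set of stochastic matrices $Q$ in which each row $i$ is supported on maximizers of $U_{i,\cdot}(p)$.

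An *adaptive strategy* is a map $\pi:\Delta_m\to[0,1]^m$ from report distributions to audit vectors. It may depend on every parameter except $q$. A matrix $Q$ is an *equilibrium of $\pi$ under $q$* if $Q\in Eqi(\pi(qQ))$.

**Principal's loss.** Set $\omega=0$ for social welfare and $\omega=1$ for the principal's utility. The shortfall from costless truth-telling is
$$L(p,Q;q)=\sum_{i,k}q_iQ_{i,k}\Big(\mathrm{val}(i,i)-\mathrm{val}(i,k)+\lambda p_k+\omega\,(U_{i,k}(p)-a_i)\Big).$$
Let $L(p;q)$ be its maximum over $Eqi(p)$. The rows of $Q$ can be chosen independently, so $L(p;q)$ is linear in $q$. The benchmark $\mathrm{OPT}(q)=\inf_pL(p;q)$ is the optimum studied in [3], written as a loss. It is concave in $q$.

Let $L(\pi;q)$ be the supremum of the loss over the equilibria of $\pi$ under $q$, or $+\infty$ if there are none. For $\alpha\ge1$ and $r\ge0$, the strategy is *$(\alpha,r)$-competitive* if
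$$L(\pi;q)\le\alpha\,\mathrm{OPT}(q)+r\quad\text{for all }q\in\Delta_m .$$
A *randomized* strategy draws $\pi$ and announces it before agents report. It is judged by $\mathbb E\,L(\pi;q)$.

Unlike [3], we allow priors without full support. This is only a convenience. Each lower bound uses finitely many priors, and it persists, up to a vanishing error, when all of them are mixed with the same small multiple of the uniform distribution.

**Harm.** For each $i$, fix a nondecreasing, left-continuous function $\ell_i$ with $\ell_i(u)=0$ for $u\le a_i$ and $\ell_i(a_k)=\mathrm{val}(i,i)-\mathrm{val}(i,k)$ for $k\ge i$. Linear interpolation is always one choice. The *harm* of type $i$ at $u$ is
$$h_i(u)=\ell_i(u)+\omega\,(u-a_i)^+ .$$
For examples we use the *uniform instance with harm $\varphi$*. It has $a_k=1+k/(m-1)$, $\mathrm{pen}\equiv\lambda=2$, $\omega=0$ and $h_i(u)=\varphi((u-a_i)^+)$. Thus $w_k=1$ and $\delta=1/(m-1)$.

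The next statement shows why we need both adaptivity and an additive term. Omitted proofs are in the appendices.

**Proposition 1.** *Consider a uniform instance and any $\alpha$.*

*(a) If a random audit vector chosen without seeing the reports is $(\alpha,r)$-competitive, then $r\ge\frac12\min\{\varphi(1/2),1/2\}$.*

*(b) If a deterministic adaptive strategy is $(\alpha,r)$-competitive, then $r\ge\min\{\varphi(1),\delta\}$.*

## 3 Adaptive Audits as Descending Rules

The *level* of an audit vector is the best payoff available from lying, truncated below at $a_0$:
$$u(p)=\max\Big\{a_0,\ \max_k\big(a_k-p_k\,\mathrm{pen}(k)\big)\Big\}.$$
At level $u$, type $j$ is *visible* if $a_j\ge u$ and *hidden* otherwise. Write $q\sim_u q'$ if the two priors agree on every visible type. Define the audit bill, the total harm and the cost of level $u$ by
$$R(u;q)=\sum_jq_jw_j(a_j-u)^+,\qquad H(u;q)=\sum_iq_ih_i(u),\qquad C=R+H .$$
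As functions of $u$, $R$ is continuous and nonincreasing, and $H$ is left-continuous and nondecreasing.

**Definition 1.** A *descending rule* is a map $\sigma:\Delta_m\to[a_0,a_{m-1}]$ such that $q'\sim_{\sigma(q)}q$ implies $\sigma(q')=\sigma(q)$.

Such a rule lowers the level from the top, learns $q_j$ on reaching $a_j$, and stops without being able to go back up.

**Theorem 1 (Equivalence).**

*(a) For every adaptive strategy $\pi$ there is a descending rule $\sigma$ with $L(\pi;q)\ge C(\sigma(q);q)$ for all $q$.*

*(b) For every descending rule $\sigma$ there is an adaptive strategy $\pi$ that has exactly one equilibrium under each $q$ and satisfies $L(\pi;q)\le C(\sigma(q);q)+\delta+\epsilon$.*

The game has no time dimension. The irrevocability in (a) comes from adversarial equilibrium selection: if a high level is an equilibrium under one prior, it is an equilibrium under every prior with the same visible part. We record this fact and two others before proving the theorem.

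**Lemma 1.** *Let $Q\in Eqi(p)$ and $u=u(p)$. Then $L(p,Q;q)\ge C(u;q)$. If $q'\sim_uq$, there is $Q'\in Eqi(p)$ with $q'Q'=qQ$.*

**Lemma 2.** *For $t\in[m]$, let $p^t_k=0$ for $k\le t$ and $p^t_k=(a_k-a_t+\epsilon)/\mathrm{pen}(k)$ for $k>t$. The only element of $Eqi(p^t)$ is the matrix $Q^t$ in which type $i$ reports $\max\{i,t\}$. Moreover, $L(p^t;q)\le C(a_t;q)+\epsilon$.*

These two lemmas and the monotonicity of $R$ and $H$ give, for every level $u$,
$$\min\{R(u;q),H(u;q)\}\ \le\ \inf_{u'}C(u';q)\ \le\ \mathrm{OPT}(q)\ \le\ \min_tC(a_t;q).\tag{1}$$

**Lemma 3.** *Suppose sets $S(q)\subseteq(a_0,a_{m-1}]$ satisfy $u\in S(q)\Leftrightarrow u\in S(q')$ whenever $q\sim_uq'$. Then $\sigma(q)=\sup S(q)$, with $\sup\emptyset=a_0$, is a descending rule.*

**Proof of Theorem 1.** (a) Let $S(q)$ be the set of levels above $a_0$ that occur in equilibria of $\pi$ under $q$. By Lemma 1 it satisfies the hypothesis of Lemma 3, so $\sigma=\sup S$ is a descending rule. If $S(q)\neq\emptyset$, the inequality follows from Lemma 1 and the left-continuity of $C$. Otherwise either some equilibrium has level $a_0=\sigma(q)$, or $L(\pi;q)=\infty$.

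(b) Let $\tau(q)$ be the largest $t$ with $a_t<\sigma(q)$, and let $\tau(q)=0$ if $\sigma(q)=a_0$. We claim that
$$\tau(q)=t\ \text{ and }\ q'_j=q_j\text{ for all }j>t\quad\Longrightarrow\quad\tau(q')=t.\tag{2}$$
If $\sigma(q)>a_0$, the types visible at $\sigma(q)$ are exactly those above $t$, so (2) follows from Definition 1. If $\sigma(q)=a_0$, then $t=0$ and the hypothesis forces $q'=q$.

Now apply the rule to the report distribution $\hat q$ as though it were the prior:
$$\pi(\hat q)=p^{\tau(\hat q)}.\tag{3}$$
By Lemma 2, the equilibria under $q$ are the matrices $Q^t$ with $\tau(qQ^t)=t$. The distributions $qQ^t$ and $q$ agree above $t$. By (2), used in both directions, $\tau(qQ^t)=t$ holds exactly when $t=\tau(q)$. So there is exactly one equilibrium.

For this $t$ we have $a_t\le\sigma(q)\le a_{t+1}$. Moving from $\sigma(q)$ down to $a_t$ raises $R$ by at most $\delta$ and does not raise $H$. Lemma 2 gives the bound. ∎

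**Remark 1.** The agents do not need the prior either. Suppose they play $Q^t$ and then best respond to the resulting audit vector. By (2), they move to $Q^{\tau(q)}$ if $t\le\tau(q)$, and to some $Q^{t'}$ with $t'<t$ otherwise. They reach the equilibrium within $m$ such steps.

## 4 Optimal Prior-Free Audits

We first determine when the prior is unnecessary. To state the converse, we need to refine the type space while keeping the environment fixed.

A *smooth environment* consists of a compact interval $I$ of payments, a positive function $w$ on $I$, and a function $h(x,u)$ defined for $x\le u$ in $I$. We require that $h(x,x)=0$ and that $\partial_uh$ be continuous and positive on this closed triangle. An instance *belongs to* the environment if its payments lie in $I$, $w_k=w(a_k)$, and $h_i(u)=h(a_i,u)$ for $u\ge a_i$.

**Theorem 2 (When adaptivity replaces the prior).**

*(a) Suppose $h_i(u)=(G(u)-G(a_i))^+$ for a convex nondecreasing $G:\mathbb R\to\mathbb R$. Then there is a $(1,\delta+\epsilon)$-competitive strategy.*

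*(b) Suppose the harm of a smooth environment is not of the form $G(u)-G(x)$ with $G$ convex. Then there are three payments and $r_0>0$ such that no strategy, even a randomized one, is $(1,r_0)$-competitive on any instance that belongs to the environment and contains those payments.*

**Proof of (a).** The function $C(\cdot\,;q)$ is convex. Its left derivative at $u$ is
$$G'_-(u)\Big(1-\sum_{a_j\ge u}q_j\Big)-\sum_{a_j\ge u}q_jw_j ,$$
which involves only visible masses. Let $S(q)$ be the set of levels above $a_0$ where this derivative is at most $0$. Then $\sup S(q)$ minimizes $C(\cdot\,;q)$, and it is a descending rule by Lemma 3. Apply Theorem 1(b) and (1). ∎

For linear $G$ and constant penalties, the rule stops at a fixed quantile, as in the newsvendor problem.

**Example.** The resolution experiment of [3, §6.3] has $\ell_i(a_k)=(a_k-a_i)/2-1/(3m)$ for $k>i$, and $\delta<5/(3m)$. Dropping the term $-1/(3m)$ makes the harm linear. It leaves equilibria unchanged and raises each loss by an amount in $[0,1/(3m)]$. So for either objective, one adaptive strategy is within $2/m$ of the informed optimum under every prior.

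## 5 Competitive Audits with Concave Harm

In this section $h_i(u)=\varphi((u-a_i)^+)$, where $\varphi$ is concave and nondecreasing on $[0,\infty)$ and $\varphi(0)=0$. A jump at $0$ is allowed. The class contains *flat harm*, $\varphi(x)=\mathbf 1[x>0]$, which is the welfare example $\mathrm{val}(i,k)=\mathbf 1[i=k]$ of [3]. Passing from welfare to utility adds $x$ to $\varphi(x)$, so it preserves the class.

**Theorem 3 (Concave harm).**

*(a) There is a deterministic $(2,\delta+\epsilon)$-competitive strategy and a randomized $(\frac e{e-1},\delta+\epsilon)$-competitive strategy.*

*(b) For every $\alpha<2$ there is $r_0>0$ such that, for all large $m$, no deterministic strategy is $(\alpha,r_0)$-competitive on the uniform instance with flat harm. The same holds for randomized strategies when $\alpha<e/(e-1)$.*

### 5.1 The break-even rule

Fix $q$ and describe levels by their *depth* $v=a_{m-1}-u$. Type $i$ has depth $d_i=a_{m-1}-a_i$. We write $R(v)$, $H(v)$ and $C(v)$ for the costs at depth $v$. Define the hidden mass and the marginal audit cost by
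$$F(v)=\sum_{d_i>v}q_i,\qquad W(v)=\sum_{d_j\le v}q_jw_j .$$
Then $R(v)=\int_0^vW$ and $H(v)=\sum_{d_i>v}q_i\varphi(d_i-v)$. A descending rule observes $F(v)$ and $W(v)$, but in general not $H(v)$.

Descending a further distance $x$ costs at least $W(v)x$ and saves at most $F(v)\varphi(x)$. This suggests the *break-even distance* and *price*
$$b(v)=\sup\{x\ge0:F(v)\varphi(x)\ge W(v)x\},\qquad B(v)=F(v)\varphi(b(v)),$$
with $B(v)=\infty$ if $b(v)=\infty$. Both are nonincreasing, right-continuous step functions. When $b(v)$ is finite we have $B(v)=W(v)b(v)$, since $\varphi(0)=0$ and $\varphi$ is continuous on $(0,\infty)$.

Let $v_0$ be the least depth with $b=0$. It exists because $F(d_0)=0<W(d_0)$. For $v\le v_0$, put
$$K(v)=\int_0^v\frac{dy}{b(y)} .$$
With the convention $\infty\cdot0=0$, almost everywhere on $[0,v_0]$ we have
$$BK'\le R',\quad\text{with equality where }b<\infty.\tag{4}$$
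For $\xi\in(0,1]$, the *break-even rule* stops at the least depth $V_\xi$ where $K=\xi$ or $b=0$. It uses only $F$ and $W$ on $[0,V_\xi]$, so it is a descending rule.

### 5.2 Analysis

Fix a comparison depth $v^*$, and write $R^*=R(v^*)$ and $H^*=H(v^*)$.

**Lemma 4 (Stopping early).** *If $v\le v^*$, then $C(v)\le H^*+\max\{R(v)+B(v),\,R^*\}$.*

**Lemma 5 (Stopping late).** *If $v^*\le v\le v_0$, then $C(v)\le R^*+(1+K(v))H^*$.*

To prove Lemma 5, we charge the extra audits to the types still hidden and bound $\varphi$ by a separate supporting line for each type. The linear part of each charge is repaid by a decrease in harm. The clock $K$ controls the constant part.

**Proof of Theorem 3(a).** By Theorem 1(b) and (1), it suffices to compare the rule with $C(v^*)=R^*+H^*$ for every $v^*$.

*Deterministic rule.* Take $\xi=1$ and $V=V_1$. If $V\ge v^*$, Lemma 5 gives $C(V)\le R^*+2H^*$. Suppose $V<v^*$. Either $B(V)=0$, or $K(V)=1$ and (4) gives $B(V)\le\int_0^VBK'\le R(V)$. In both cases Lemma 4 gives $C(V)\le H^*+2R^*$.

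*Randomized rule.* Draw $\xi$ with density $e^\xi/(e-1)$ on $(0,1]$, so that $\mathbb E\,\xi=1/(e-1)$. Put $\bar v=\min\{v^*,V_1\}$, $\bar R=R(\bar v)\le R^*$ and $\bar K=K(\bar v)\le1$. We claim that
$$C(V_\xi)\le(1+\xi)H^*+(R^*-\bar R)+Y_\xi,\qquad Y_\xi=\begin{cases}R(V_\xi)+B(V_\xi)&\xi<\bar K,\\ \bar R&\xi>\bar K.\end{cases}\tag{5}$$

Suppose $\xi<\bar K$. Then $V_\xi<\bar v$ and $K(V_\xi)=\xi>0$, so $b$ is finite from $V_\xi$ onward. By (4),
$$\bar R-R(V_\xi)=\int_{V_\xi}^{\bar v}BK'\le B(V_\xi).$$
Thus $Y_\xi\ge\bar R$, and Lemma 4 gives (5).

Suppose $\xi>\bar K$. If $V_\xi\ge v^*$, Lemma 5 gives (5). Otherwise $V_\xi\le\bar v$, so $K(V_\xi)<\xi$ and the rule stopped because $b=0$. Then $B(V_\xi)=0$, and Lemma 4 gives $C(V_\xi)\le H^*+R^*$. This proves the claim.

Substituting $\xi=K(v)$ and using (4),
$$\int_0^{\bar K}Y_\xi e^\xi\,d\xi=\int_0^{\bar v}(R+B)K'e^K\,dv\le\int_0^{\bar v}(Re^K)'\,dv=\bar Re^{\bar K}.$$
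The range $\xi>\bar K$ contributes $\bar R(e-e^{\bar K})$, so $\mathbb E\,Y_\xi\le\frac e{e-1}\bar R$. Taking expectations in (5) gives $\mathbb E\,C(V_\xi)\le\frac e{e-1}(H^*+R^*)$. ∎

## 6 Competitive Audits with Arbitrary Harm

We now make no assumptions beyond those of Section 2. One obstruction to a good guarantee is a level that is too strict for one prior and too lax for another prior that looks the same.

**Definition 2.** An *$(\alpha,r)$-conflict* consists of a level $u$ and priors $q'\sim_uq''$ such that
$$R(u;q')>\alpha\,\mathrm{OPT}(q')+r\qquad\text{and}\qquad H(u;q'')>\alpha\,\mathrm{OPT}(q'')+r .$$

This turns out to be essentially the only obstruction. For $z\le t$, let $q^{t\to z}$ be obtained from $q$ by moving all the mass of types $0,\dots,t$ to type $z$.

**Theorem 4 (Two atoms suffice).** *Fix an instance, $\alpha\ge1$ and $r\ge0$.*

*(a) If an $(\alpha,r)$-conflict exists, then one exists between priors with two atoms each. No deterministic strategy meets the $(\alpha,r)$ guarantee on both priors, and no randomized strategy meets the $(\alpha/2,r/2)$ guarantee on both.*

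*(b) If no $(\alpha,r)$-conflict exists, let $\tau(\hat q)$ be the largest $t$ with*
$$R(a_t;\hat q)>\alpha\min_{z\le t}\mathrm{OPT}(\hat q^{\,t\to z})+r,\tag{6}$$
*or $0$ if there is none. Then the strategy (3) is $(\alpha+1,\ r+\delta+\epsilon)$-competitive.*

In words, the principal tightens audits until the bill exceeds the guarantee for the most favorable prior consistent with the reports. This takes $O(m^2)$ evaluations of the known-prior optimum. The reduction to two atoms is the following lemma.

**Lemma 6.** *If there is an $(\alpha,r)$-conflict at level $u$, there is one of the form $q'=\eta e_j+(1-\eta)e_z$, $q''=\eta e_j+(1-\eta)e_y$, where $j$ is visible, $y$ and $z$ are hidden, and $0<\eta<1$.*

**Proof of Theorem 4.** (a) Take the conflict from Lemma 6. Every descending rule has either $\sigma(q')\le u$ or $\sigma(q'')=\sigma(q')>u$. By Theorem 1(a), every strategy therefore satisfies $L(\pi;q')\ge R(u;q')$ or $L(\pi;q'')\ge H(u;q'')$. For a randomized strategy, one of these holds with probability at least $1/2$, and losses are nonnegative.

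(b) Let $S(q)$ be the set of levels $u>a_0$ for which some $q'\sim_uq$ has $R(u;q')>\alpha\,\mathrm{OPT}(q')+r$. By Lemma 3, $\sigma=\sup S$ is a descending rule. Fix $q$ and put $M=\alpha\,\mathrm{OPT}(q)+r$.

For $u>\sigma(q)$ we have $u\notin S(q)$, so $R(u;q)\le M$. Since $R$ is continuous and vanishes at $a_{m-1}$, it follows that $R(\sigma(q);q)\le M$.

For $u\in S(q)$, the absence of a conflict gives $H(u;q)\le M$. Since $H$ is left-continuous and vanishes at $a_0$, it follows that $H(\sigma(q);q)\le M$.

By (1), the smaller of these two terms is at most $\mathrm{OPT}(q)$. Hence
$$C(\sigma(q);q)\le(\alpha+1)\mathrm{OPT}(q)+r,$$
and Theorem 1(b) gives the guarantee.

It remains to identify $\tau$. For $u\in(a_t,a_{t+1}]$, the priors $q'\sim_uq$ form the simplex with vertices $q^{t\to z}$, $z\le t$. On this simplex $R(u;\cdot)$ is constant, and the concave function $\mathrm{OPT}$ is minimized at a vertex. Since $R$ is continuous and nonincreasing in $u$, the set $S(q)$ meets $(a_t,a_{t+1}]$ exactly when (6) holds for $q$. ∎

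**Remark 2.** The additive $1$ in (b) cannot be reduced. Under flat harm, two priors with $q'\sim_uq''$ have the same $R(u)$ and the same $H(u)$, so (1) excludes a $(1,0)$-conflict. Yet the best deterministic ratio is $2$ by Theorem 3.

Theorem 4 reduces the analysis of a harm function to a calculation with two atoms. For superlinear powers, that calculation shows that no constant ratio is possible.

**Corollary 1.** *Fix $s>1$. On the uniform instance with $\varphi(x)=x^s$, the infimum of the $\alpha$ for which some strategy is $(\alpha,2\delta)$-competitive is $\Theta(m^{(s-1)/(s+1)})$, with or without randomization.*

## 7 Discussion and Future Work

Adaptivity gives no advantage to the informed principal of [3], but it can recover all or most of what an uninformed principal would otherwise lose. How much it recovers depends on the shape of the harm. The best deterministic ratio is $2$ for flat harm, $1$ for linear harm and $\Theta(m^{1/3})$ for quadratic harm.

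The lower bounds in Theorems 2–4 remain valid if the principal also observes the fraction of false claims within each report, because the construction in Lemma 1 preserves these fractions. They do not cover a principal who treats identical reports differently, or who learns true types from a first batch of audits before fixing the remaining rates.

Our upper bounds use the non-atomic equilibrium notion of [3], and we have not proved versions for finite populations. We also leave open the complexity of computing the exact optimal ratio of a given instance.

## Appendix A: Proofs in Sections 2 and 3

**Proof of Lemma 1.** We rederive the threshold structure of [3]. Let $A=\{k:a_k-p_k\,\mathrm{pen}(k)=u\}$, and consider the loss per unit mass of type $i$.

- If $a_i<u$, the best responses are exactly $A$. Each $k\in A$ has $a_k\ge u$ and gives utility $u$. The loss is at least $\ell_i(a_k)+\omega(u-a_i)\ge h_i(u)$.
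- If $a_i>u$, the type is truthful. Since $a_i-p_i\,\mathrm{pen}(i)\le u$, the loss is $\lambda p_i\ge w_i(a_i-u)$.
- If $a_i=u$, a best response $k$ gives utility at least $a_i$. Hence $k\ge i$ and the loss is nonnegative.

Summing proves the inequality.

For the second claim, $q$ and $q'$ have the same hidden mass $F$. If $F=0$, take $Q'=Q$. Otherwise keep the visible rows, and replace every hidden row by $F^{-1}\sum_{a_i<u}q_iQ_{i,\cdot}$. This row is supported on $A$, so $Q'\in Eqi(p)$. By construction $q'Q'=qQ$. ∎

**Proof of Lemma 2.** The entries of $p^t$ lie in $[0,1]$ because $\epsilon<a_0$ and $\mathrm{pen}(k)\ge a_k$. Report $t$ gives every type $a_t$. Lower reports give less, and a false report above $t$ gives $a_t-\epsilon$. So the unique best response of type $i$ is $\max\{i,t\}$. The loss is $C(a_t;q)+\epsilon\sum_{j>t}q_jw_j$. ∎

**Proof of Lemma 3.** Let $q'\sim_{\sigma(q)}q$. If $\sigma(q)=a_0$, then $q'=q$. Otherwise let $a$ be the largest payment below $\sigma(q)$. Then $q'\sim_uq$ for all $u>a$, so $S(q)$ and $S(q')$ agree above $a$. Since $\sup S(q)>a$, the suprema are equal. ∎

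**Proof of Proposition 1.** By (1), $\mathrm{OPT}(e_0)=\mathrm{OPT}(e_{m-1})=0$.

(a) By Lemma 1, a vector of level $u$ satisfies
$$L(p;e_0)+L(p;e_{m-1})\ge\varphi(u-1)+(2-u)\ge\min\{\varphi(1/2),1/2\}.$$
Take expectations. The resulting bound also applies in every round to a learner of audit vectors, if Nature chooses between the two priors by independent fair coins.

(b) Suppose some equilibrium has level above $a_{m-2}$. In it every type reports $m-1$, so it is an equilibrium under every prior. Its loss under $e_0$ is at least $\varphi(1)$. If there is no such equilibrium, Lemma 1 gives $L(\pi;e_{m-1})\ge R(a_{m-2};e_{m-1})=\delta$. ∎

## Appendix B: Proofs in Section 4

**Proof of Theorem 2(b).** Identify types with their payments and write $h'=\partial_uh$. For a finitely supported prior, $C(\cdot\,;q)$ is a continuous function on $I$ that does not depend on the rest of the instance. We will find payments $y<z<j$ and priors $q',q''$ on them, with equal mass at $j$, such that:

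- $C(\cdot\,;q')$ is minimized only at $j$;
- $C(\cdot\,;q'')$ is minimized at $y$ or $z$, and nowhere above $z$.

To see that this suffices, put $u_0=(z+j)/2$. By compactness there is $\gamma>0$ such that $C(u;q')$ exceeds its minimum by at least $\gamma$ for $u\le u_0$, and $C(u;q'')$ does so for $u\ge u_0$. Both minima are attained at payments, so by (1) they equal $\mathrm{OPT}$. A descending rule has $\sigma(q')\le u_0$ or $\sigma(q'')=\sigma(q')>u_0$. By Theorem 1(a), the excess losses of any strategy on the two priors sum to at least $\gamma$. So $r_0=\gamma/3$ works.

We describe the two priors by unnormalized measures of equal total mass.

*Case 1: $h'(y,u_0)\ne h'(u_0,u_0)$ for some $y<u_0$.* By continuity we may take $u_0$ in the interior of $I$. Put $g=h'(u_0,u_0)$ and $g_y=h'(y,u_0)$. Fix $\eta\in(0,1)$ with $\eta\max h'<g/2$, and let $\mu=g+\eta(g_y-g)/2\ge g/2$. Set $z=u_0-d$ and $j=u_0+d$ for a small $d>0$, and consider
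$$e_z+\frac{\mu}{w(j)}e_j\qquad\text{and}\qquad\eta e_y+(1-\eta)e_z+\frac{\mu}{w(j)}e_j .$$
Both cost functions decrease strictly below $z$ and increase strictly above $j$. On $(z,j)$ their slopes converge uniformly, as $d\to0$, to $-\eta(g_y-g)/2$ and $+\eta(g_y-g)/2$. For small $d$, one is therefore minimized only at $j$ and the other only at $z$.

*Case 2: $h'(x,u)=h'(u,u)$ for all $x\le u$.* Then $h(x,u)=G(u)-G(x)$ with $G'(u)=h'(u,u)$, and $G$ is not convex. Choose $x_1<x_2$ with $G'(x_1)>G'(x_2)$, and let $j$ be the least minimizer of $G'$ on $[x_1,x_2]$. Since $G'>G'(j)$ on $[x_1,j)$, we can choose $\mu$ with
$$G'(j)<\mu<\frac{G(j)-G(x_1)}{j-x_1}.$$
Choose $z\in(x_1,j)$ with $G'<\mu$ on $[z,j]$. Let $y$ minimize $G(u)-\mu u$ on $[x_1,j]$. This function is smaller at $x_1$ than anywhere on $[z,j]$, so $y<z$.

Take $q'\propto e_z+\frac\mu{w(j)}e_j$ and $q''\propto e_y+\frac\mu{w(j)}e_j$. Each cost function decreases strictly below its lower atom, has slope proportional to $G'-\mu$ between its atoms, and increases strictly above $j$. Both required properties follow. ∎

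## Appendix C: Proofs in Section 5

We use two consequences of concavity and $\varphi(0)=0$: the function $\varphi$ is subadditive, and $\varphi(x)/x$ is nonincreasing.

**Proof of Lemma 4.** Put $x=v^*-v$. For $d_i>v$ we have $\varphi(d_i-v)\le\varphi(x)+\varphi((d_i-v^*)^+)$. Hence
$$C(v)\le R(v)+F(v)\varphi(x)+H^*.$$
If $x\le b(v)$, then $F(v)\varphi(x)\le B(v)$. Otherwise $F(v)\varphi(x)<W(v)x\le R^*-R(v)$. ∎

**Proof of Lemma 5.** For each type with $d_i>v^*$, take a supporting line of $\varphi$ at $d_i-v^*$. This gives $\beta_i,\gamma_i\ge0$ such that $\varphi(x)\le\beta_i+\gamma_ix$ for all $x\ge0$, with equality at $x=d_i-v^*$.

Let $y\in[v^*,v)$, so that $b(y)>0$. For $0<x<b(y)$ we have $W(y)\le F(y)\varphi(x)/x$. Bounding $\varphi$ type by type and letting $x\uparrow b(y)$ gives
$$W(y)\le\sum_{d_i>y}q_i\Big(\gamma_i+\frac{\beta_i}{b(y)}\Big).$$
Integrating over $[v^*,v)$,
$$R(v)-R^*\le\sum_{d_i>v^*}q_i\Big(\gamma_i\big(\min\{v,d_i\}-v^*\big)+\beta_iK(v)\Big).$$
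The supporting lines also give $H(v)\le\sum_{d_i>v^*}q_i\big(\beta_i+\gamma_i(d_i-v)^+\big)$. Adding the two bounds,
$$C(v)-R^*\le\sum_{d_i>v^*}q_i\Big(\varphi(d_i-v^*)+\beta_iK(v)\Big)\le(1+K(v))H^*,$$
where the last step uses $\beta_i\le\varphi(d_i-v^*)$. ∎

**Proof of Theorem 3(b).** For $d\in\{\delta,2\delta,\dots,1\}$, let $q^d$ put mass $2/3$ at depth $0$ and mass $1/3$ at depth $d$. By (1), $\mathrm{OPT}(q^d)\le\frac23\min\{d,\frac12\}$.

Given a strategy, let $v$ be the depth at which the rule from Theorem 1(a) stops on $q^1$. If $v<d$, the rule also stops at $v$ on $q^d$. If $v\ge d$, it cannot stop before depth $d$ on $q^d$, since it would then do the same on $q^1$. Therefore $L(\pi;q^d)\ge\frac23f(v,d)$, where
$$f(v,d)=\begin{cases}v+\frac12&v<d,\\ d&v\ge d.\end{cases}$$

*Deterministic strategies.* If $v\ge1/2$, take $d=1$. Otherwise take the grid point $d\in(v,v+\delta]$. In both cases, $(\alpha,r)$-competitiveness implies
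$$r\ge\frac{2-\alpha}3-\frac23\alpha\delta .$$

*Randomized strategies.* Let $X$ be exponential with mean $1/2$. Put $d=X$ if $X\le1/2$, and $d=1$ otherwise. For $v\le1/2$,
$$\mathbb Ef(v,d)=\mathbb E\min\{X,v\}+\tfrac12\Pr[X>v]=\tfrac12 .$$
For $v>1/2$, we have $f(v,d)\ge f(1/2,d)$ on the support of $d$, so $\mathbb Ef(v,d)\ge1/2$. Also $\mathbb E\min\{d,\frac12\}=\frac12(1-\frac1e)$.

Rounding $d$ up to the grid does not decrease $f$, and it raises the last expectation by at most $\delta$. Averaging the guarantee over $d$ gives
$$r\ge\frac{1-\alpha(1-1/e)}3-\frac23\alpha\delta .$$
In the stated ranges of $\alpha$, both lower bounds tend to positive limits as $m\to\infty$. ∎

## Appendix D: Proofs in Section 6

**Proof of Lemma 6.** Choose audit vectors $p',p''$ such that the conflict inequalities remain true with $L(p';q')$ and $L(p'';q'')$ in place of the optima. Put
$$f_i=R(u;e_i)-\alpha L(p';e_i)-r,\qquad g_i=H(u;e_i)-\alpha L(p'';e_i)-r .$$
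Then $f_i\le0$ for hidden $i$, and $g_j\le0$ for visible $j$. Let $q_j$ denote the common visible masses and $F$ the common hidden mass. Among hidden types, let $z$ maximize $f$ and let $y$ maximize $g$. By linearity,
$$\sum_{j\text{ visible}}q_jf_j+Ff_z>0,\qquad\sum_{j\text{ visible}}q_jg_j+Fg_y>0 .$$
The second inequality gives $g_y>0$. With $t_j=-g_j/g_y\ge0$, it also gives $\sum_jq_jt_j<F$. Since $f_z\le0$, the first inequality then implies $\sum_jq_j(f_j+t_jf_z)>0$.

So $f_j+t_jf_z>0$ for some visible $j$. For $t$ slightly larger than $t_j$, both $f_j+tf_z$ and $g_j+tg_y$ are positive. Take $\eta=1/(1+t)$, and use $\mathrm{OPT}\le L(p;\cdot)$ for $p=p'$ and $p=p''$. ∎

**Proof of Corollary 1.** Put $\kappa=(s-1)/(s+1)$.

*Upper bound.* Let $r=\delta/2$ and $\alpha=\max\{2^s,4r^{-\kappa}\}$. By Theorem 4(b) with $\epsilon=\delta/2$, it suffices to exclude a conflict of the form in Lemma 6.

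If the two atoms of such a prior are at distance $x$, then (1) at their midpoint gives
$$\mathrm{OPT}\ge\min\{\eta x/2,\ (1-\eta)(x/2)^s\}.$$
Put $d=a_j-u\le a_j-a_z$ and $D=a_j-a_y\le1$. A conflict would imply
$$\eta d>\alpha\min\Big\{\frac{\eta d}2,(1-\eta)\Big(\frac d2\Big)^s\Big\}+r,\qquad(1-\eta)D^s>\alpha\min\Big\{\frac{\eta D}2,(1-\eta)\Big(\frac D2\Big)^s\Big\}.$$
Since $\alpha\ge2^s$, the first minimum must be its second entry, and the second minimum must be its first entry. The second inequality then gives $1-\eta>\alpha\eta/2$. Substituting this into the first gives $\alpha^2d^{s-1}<2^{s+1}$ and $d>r/\eta>\alpha r/2$. Hence $\alpha^{s+1}<4^sr^{1-s}$, which contradicts $\alpha\ge4r^{-\kappa}$.

*Lower bound.* Let $\alpha=c\,\delta^{-\kappa}$ for a small constant $c=c(s)>0$, and let $\eta=2^{-s-3}/\alpha$. For large $m$, choose a type $z$ whose depth $d=a_{m-1}-a_z$ lies in $[\delta^{2/(s+1)},2\delta^{2/(s+1)}]$. Take
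$$q'=\eta e_{m-1}+(1-\eta)e_z,\qquad q''=\eta e_{m-1}+(1-\eta)e_0 .$$
By (1), $\alpha\,\mathrm{OPT}(q')\le\alpha d^s\le c2^s\delta$ and $\alpha\,\mathrm{OPT}(q'')\le\alpha\eta=2^{-s-3}$. On the other hand, for large $m$,
$$R(a_z;q')=\eta d\ge\frac{2^{-s-3}\delta}c,\qquad H(a_z;q'')=(1-\eta)(1-d)^s\ge2^{-s-1}.$$
For small $c$ and large $m$, a level slightly above $a_z$ is therefore an $(\alpha,4\delta)$-conflict. By Theorem 4(a), no strategy, deterministic or randomized, is $(\alpha/2,2\delta)$-competitive. ∎
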